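# Simultaneous Deviations with Perfect Information: Two, Three and Four Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite game tree with perfect information, no chance moves and no payoff ties, let the players repeatedly observe each other's strategies and simultaneously switch to the best reply that changes the fewest moves. This is a canonical case of the learning process of Dubey and Haimanko, and it is known to reach a Nash equilibrium. We show that, on trees with $m$ terminal nodes, the worst-case number of iterations is $O(m\log m)$ with two players, $m^{\Theta(\log m)}$ with three, and $2^{\Theta(m)}$ with four or more. With four players it is PSPACE-complete to decide, given the tree and the initial strategies, whether the process ends at the backward induction outcome. If the players observe just the plays, the same rule stops within $O(m\log m)$ iterations, however many players there are.

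**Key Words:** perfect information, learning, simultaneous best replies, speed of convergence, PSPACE-completeness.

**JEL Classification:** C72, D83.

## 1 Introduction

Take a finite game tree with perfect information, without chance moves or payoff ties, and give each player a pure strategy. Let everybody look at the strategies of the others and switch to a best reply, altering as few moves as he can. All do so at once, then look again, and so on. By Dubey (1981) and Dubey and Haimanko (2000, Theorem 1), a Nash equilibrium (NE) is reached in finite time. In their Remark 5, Dubey and Haimanko single out this rule as canonical, with observation of either strategies or plays. They note that the initial data fix the number of iterations, but do not estimate it.

We ask how far "finite" can be improved. When strategies are observed, the answer depends on the number of players (Theorem 1). With two, the time is at most nearly linear in the size of the tree. With three, the worst case is quasi-polynomial, and no polynomial bound holds. With four it is exponential, already on trees shaped like a centipede. The delay arises because a player may abandon a subgame just as the others are improving it for him. He sees this and returns, but his brief absence provokes similar mistakes nearer the root.

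One might still hope to find the limit without following the process. Theorem 2 shows that, with four players, it is PSPACE-complete even to tell whether the limit has the backward induction outcome. The tree is given explicitly, so backward induction itself takes linear time.

Both difficulties disappear if the players know *less*. When they observe just the plays, the time is at most nearly linear for any number of players (Lemma 1). Thus the two canonical processes differ exponentially in worst-case speed.

The closest earlier work is that of Le Roux and Pauly (2019). They study "lazy" improvements, which go back to Kukushkin (2002), and obtain a tight quadratic bound for better replies made by one player at a time. They also consider our process, under the name of synchronous lazy best response, and bound its length by $2^k$ on trees with $k$ non-terminal nodes. Theorem 1 shows that this bound is right, up to a constant in the exponent, exactly when there are at least four players. Brihaye et al. (2017) study the termination of related dynamics. We know of no earlier superpolynomial lower bound for the process.

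Finally, Theorem 2 has precedents in other settings. For instance, Fearnley and Savani (2015) show that the output of the simplex method with Dantzig's rule is PSPACE-hard to predict. Our reduction uses the idea, due to Chang, Ibarra and Vergis (1988), that a row of automata communicating in one direction can evaluate quantified Boolean formulas.

## 2 The Learning Process

A *game* is a finite rooted tree. Each non-terminal node, or *position*, belongs to one of the players $1,\dots,n$ and has at least two moves. Terminal nodes are called *leaves*. Each player has distinct payoffs at distinct leaves. Only his ranking $\prec$ of the leaves will matter.

A *profile* $s$ specifies a move at every position, and its *outcome* is the leaf to which it leads. The *target* of player $i$ is the best leaf he can reach against the others' moves in $s$. His payoff there is his *value* $v^i(s)$. He is *active* if his target is not the outcome. So $s$ is an NE if and only if nobody is active.

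The *minimal reply* of $i$ directs his moves along the path to his target and keeps all his other moves. It is the unique best reply with the fewest changes, and it has the following property.

(R) If the target of $i$ lies in a subgame, his minimal reply restricts to his minimal reply in that subgame. Otherwise it changes nothing there.

In particular he changes his strategy in a subgame only if he gains there. This is the rationality constraint of Dubey and Haimanko.

Let $s^+$ be the profile of minimal replies to $s$. The *run* from $s(0)$ is given by $s(l+1)=s(l)^+$. By Theorem 1 of Dubey and Haimanko (2000), every run reaches an NE. Its *duration* is the first $l$ at which this happens. Until then the outcome changes at every iteration, because the active player who leaves the current play nearest the root obtains his target.

Let $T_n(m)$ be the greatest duration over all $n$-player games with at most $m$ leaves and all initial profiles.

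**Theorem 1** *The worst-case duration satisfies:*

*(i) $T_2(m)\le 6m\log_2 m$;*

*(ii) $T_3(m)=m^{\Theta(\log m)}$;*

*(iii) $2^{\lfloor (m-3)/6\rfloor}\le T_n(m)<2^{m-1}$ for $n\ge4$ and $m\ge3$.*

We prove the upper bounds in Section 3 and the lower bounds in Section 4.

## 3 Upper Bounds

A position with $d$ moves contributes a factor $d\le2^{d-1}$ to the number of profiles, so there are at most $2^{m-1}$ profiles. None is repeated before the run ends. This gives the upper bound in (iii).

For the other bounds we use heavy paths, as in Sleator and Tarjan (1983). At each position $\alpha$, choose a move leading to a subgame with the most leaves, and call it *heavy*. Let $\lambda(\alpha)$ be the number of leaves that follow the other moves at $\alpha$. A move that is not heavy at least halves the number of leaves, so

$$\sum_\alpha\lambda(\alpha)\le m\log_2m. \tag{1}$$

Call a list of distinct leaves *alternating at $\alpha$* if all of them follow $\alpha$ and consecutive ones follow different moves there. Such a list has length at most $2\lambda(\alpha)+1\le3\lambda(\alpha)$.

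Our first lemma concerns two variants of the process. In the second, each player has a conjecture of the others' moves, corrects it along each realized play, and makes his minimal reply to it.

**Lemma 1** *For any number of players, minimal replies change the strategies in at most $3m\log_2m$ iterations if either (a) one player deviates at a time, or (b) the players observe just the plays.*

**Proof.** We apply at every position the argument used at the root in Lemma 3 of Dubey and Haimanko (2000). Let $\alpha$ belong to $i$. Let $v_h$ be his value in the subgame after move $h$, computed from his conjecture in case (b). The others' moves, or his conjectures of them, change only along a play that follows his own strategy. So $v_h$ can change only while he chooses $h$ at $\alpha$.

When he switches at $\alpha$, he switches to the largest $v_h$. The remaining values are smaller and stay fixed until his next switch. His targets at successive switches therefore get strictly worse, and form an alternating list. Now use (1). ∎

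In case (b), once an iteration leaves all strategies unchanged, the same play recurs and the process has stopped.

**Proof of Theorem 1(i).** A player who is the only active one is inactive at the next iteration. So once at most one of the two players is active, this remains true, and Lemma 1(a) bounds the rest of the run.

While both are active, the path to each target leaves the current play at a position of the player concerned. Let $\alpha(l)$ be the one nearer the root, and let $i$ own it. Then $i$ obtains his target, and all changes by the other player lie in the subgame that $i$ abandons. If $i$ is active again, his new target must lie in that subgame and be better than the old one.

Hence $\alpha(l+1)$ equals or precedes $\alpha(l)$. While $\alpha(l)$ stays at a position $\alpha$, its owner's targets form an alternating list at $\alpha$. By (1), this phase also lasts at most $3m\log_2m$ iterations. ∎

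For three players we need a notion that passes to subgames. In a *partial step*, some nonempty set of active players make their minimal replies. By (R), a partial step induces on each subgame either no change or a partial step. A *comb* is a game whose positions all lie on one path.

**Lemma 2** *In a three-player comb with at most $m$ leaves, a sequence of partial steps contains at most $2m^3$ profiles.*

**Proof.** Extend the path of positions to a leaf, and number its nodes upwards from that leaf, which has height $0$. A *stop* of a profile is either height $0$ or a position whose owner leaves the path. Each stop selects a leaf. The highest stop, the *top*, selects the outcome.

A stop is *firm* if nobody is active in the subgame starting there. By (R), that subgame never changes again. So the sequence splits into at most $m$ stretches, in each of which the highest firm stop $f$ is constant.

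Consider a step within a stretch. Among the deviators, let $i$ be the one who leaves the current play at the lowest position. Each other deviator just creates a stop above that position. If the target of $i$ were attached to one of his own positions above $f$, that position would become a firm stop, which is excluded. So his target is the leaf selected by a stop $h$ below the top, where $h=f$ or $h$ belongs to another player. All stops above $h$ are his, and he erases them. Moreover $h$ *satisfies* him: he prefers its leaf to every leaf attached to his positions above $h$.

Thus each step erases the top and creates at most two higher stops, one for each of the other players. Regard a stop as an individual from its creation (or the start of the stretch) to its erasure. Its *children* are the stops created in the step at which it is the top. A stop that satisfies a player has no child belonging to him.

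We claim that of two siblings, $a$ below $b$, at most one has children. Suppose $b$ has children, the lowest being $c$. The step that erases $b$ shows that $a$ satisfies the owner of $b$. After that step, $c$ is the next stop above $a$ for as long as it lives. For $a$ to become the top, the owner of $c$ must erase $c$ and leave $a$ in place. Since $a$ is above $f$, he is then not the owner of $a$, and $a$ satisfies him. He is not the owner of $b$ either. So $a$ satisfies both players who do not own it, and has no children.

Children are higher than their parents. By the claim, each stop has fewer than $2m$ descendants, itself included. Fewer than $m$ stops lie above $f$ when the stretch begins, and every step erases a stop. So a stretch contains at most $2m^2$ profiles. ∎

**Proof of the upper bound in Theorem 1(ii).** Let $F(m)$ be the supremum of the number of profiles in a sequence of partial steps, over three-player games with at most $m$ leaves. Then $F(1)=1$.

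Follow the heavy moves from the root to a leaf. Fewer than $m$ subgames hang from this path, each with at most $m/2$ leaves. The steps that change something inside them cut the sequence into at most $mF(\lfloor m/2\rfloor)$ pieces.

Within a piece, replace each hanging subgame by a leaf that pays every player his value in it. The piece becomes a sequence of partial steps in a comb. Lemma 2 gives $F(m)\le2m^4F(\lfloor m/2\rfloor)$, and so $T_3(m)\le(2m^4)^{\log_2m}$. ∎

## 4 Lower Bounds

From now on every game comes with an initial profile, and hence with a run. We write the run as its sequence of outcomes, with the active players as superscripts. Thus $x^{13}$ stands for a profile with outcome $x$ at which exactly players 1 and 3 are active.

The *join* $G\vee_iH$ has a new root at which $i$ chooses between $G$ and $H$, initially choosing $G$. Each player's rankings of the two sets of leaves may be interleaved at will. Suppose the root currently selects the part with profile $s$, and the other part has profile $t$. The players other than $i$ act exactly as they do at $s$. Therefore:

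(J1) If $v^i(s)>v^i(t)$, then $s$ advances to $s^+$, while $t$ and the move at the root are unchanged.

(J2) If $v^i(s)<v^i(t)$ and $i$ is inactive at both $s$ and $t$, then $s$ advances to $s^+$, $t$ is unchanged, and $i$ switches at the root.

A leaf is *free* for $i$ if no position of $i$ precedes it. If the outcome is free for him, he can reach no other leaf. Otherwise he can reach no free leaf. So *we may re-rank a player's free leaves without affecting the run*. If we put some of them at the bottom of his ranking, his value is that low exactly when one of them is the outcome.

**Lemma 3** *Let $X$ be a set of leaves of $G$ that are free for $i$, and let $e$ be a new leaf. In $G\vee_ie$, let $i$ rank $X$ below $e$, and $e$ below all other leaves. As long as each outcome in $X$ is followed, in the run of $G$, by an outcome outside $X$ at which $i$ is inactive, the new run is obtained by the substitution*

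$$x^A\ \longmapsto\ x^{A\cup\{i\}}\,e^{\,i}\qquad(x\in X).$$

**Proof.** At an outcome of $G$ outside $X$, (J1) applies. At an outcome in $X$, (J2) takes $i$ to $e$ while $G$ advances. At the next iteration (J2) takes him back. ∎

We call this *inserting $e$ for $i$ after $X$*. The leaf $e$ is free for the other players. They rank it last unless we say otherwise.

A game has $P$ *pulses of type $(a,b)$*, where $a\ne b$, if player $a$ owns the root and has a move there to a leaf $x$ with the following property: $x$ occurs at least $P$ times in the run, and the first $P$ occurrences have the form $x^ay^b$. The leaf $y$ may vary.

**Example 1** In the game $C_0$, player 1 chooses between a leaf $x$ and a position of player 2, who chooses between leaves $y$ and $z$. Both rank $x\prec y\prec z$. Initially they choose $x$ and $y$. The run is $x^1y^2zz\cdots$, so there is one pulse of type $(1,2)$.

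With four players, the following six insertions turn every pulse $x^1y^2$ into two.

| Insert | for | after | The pulse becomes |
|---|---|---|---|
| $p$ | 3 | $x$ | $x^{13}p^{3}y^2$ |
| $q$ | 1 | $p$ | $x^{13}p^{13}q^{1}y^2$ |
| $\tilde p$ | 3 | $q$ | $x^{13}p^{13}q^{13}\tilde p^{3}y^2$ |
| $r$ | 4 | $x,q$ | $x^{134}r^4p^{13}\,q^{134}r^4\tilde p^{3}\,y^2$ |
| $\tilde y$ | 2 | $r$ | $x^{134}r^{24}\tilde y^2p^{13}\,q^{134}r^{24}\tilde y^2\tilde p^{3}\,y^2$ |
| $\tilde x$ | 1 | $r$ | $x^{134}r^{124}\tilde x^1\tilde y^2p^{13}\,q^{134}r^{124}\tilde x^1\tilde y^2\tilde p^{3}\,y^2$ |

In each row, the leaves in the third column are free for the player in the second, and he is inactive at their successors. So Lemma 3 applies.

Rename $\tilde x,\tilde y$ as $x,y$ and repeat. After $K$ repetitions we have a comb $C_K$ with $6K+3$ leaves and two moves at each position. In its run $x$ occurs exactly $2^K$ times, first at iteration $2K$. Each occurrence has the form $x^1y^2w$, where $w\ne x$ and player 4 is inactive at $w$. The run ends at $z$. This proves the lower bound in Theorem 1(iii), since further players can be added as dummies. ∎

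By Lemma 2, three players cannot do this on a comb. They can, however, use two copies of a game to multiply the pulses of a third copy.

**Lemma 4** *If a three-player game with $m$ leaves has $P\ge1$ pulses, then for every $k\ge1$ some three-player game with at most $3m+6k+38$ leaves has $kP$ pulses.*

**Proof.** Rename the players so that the given pulses have type $(1,2)$. We build games $G$, $H$ and $\tilde H$ from three copies, and then join them.

*The game $G$.* Given pulses $x^ay^b$, let $c$ be the third player. Inserting a leaf for $c$ after $x$ gives pulses of type $(c,b)$. Call this a *shift*. Alternatively, insert $e$ for $c$ after $x$, and then $\tilde x$ for $b$ after $x$. This gives $x^{abc}\tilde x^be^cy^b$. The pulses now have type $(b,c)$, and $e^c$ stands in front of $y^b$.

Shifting first if necessary, we can thus put in front of $y^b$ a new leaf whose only active player is either of the two players other than $b$. This takes at most three insertions and can be repeated. Finishing with one or two shifts, we make each original pulse produce the block

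$$p^{13}q^{3}\ [2][3]\ \big([\dot1][3]\big)^k\ [\bar2][\bar3]\ [1][\dot3][1][3]\ [\dot1][\dot3]. \tag{2}$$

Each of the $2k+10$ brackets is a different leaf. Its number names the player for whom it was inserted, who is the only active player there. The dots and bars determine the rankings, as follows.

A bracket is free for the other two players when it is inserted. In the finished game $G$, $p$ is free for 2, and $q$ is free for 1 and 2. We may therefore arrange that:

- Player 2 ranks $p$ last. He ranks $q$ and the other players' brackets above all remaining leaves. Of these, the dotted ones are *middle* and the rest are *high*.
- Player 1 ranks $q$ last. He ranks the other players' brackets above all remaining leaves. Of these, the barred ones are *middle* and the rest are *high*.

For each player, middle is below high, and his remaining leaves of $G$ are called *ordinary*.

An inactive player's value is his payoff at the current outcome. A sole active player's value is his payoff at the next outcome. No dotted bracket follows a bracket of 2, and no barred bracket follows a bracket of 1. Hence $v^2$ is middle at the dotted brackets and high at the others, while $v^1$ is middle at the barred brackets and high at the others.

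*The games $H$ and $\tilde H$.* Two shifts in the second copy turn its pulses into $x^{13}o^{13}h^1y^2$. Here $x$ and $o$ are free for 2, and $h$ is free for 3. Let $H$ be this game, started at the first occurrence of $o$. Let $\tilde H$ be a copy of $H$ with players 1 and 2 exchanged, so that its blocks are $\tilde x^{23}\tilde o^{23}\tilde h^2\tilde y^1$.

*The join.* With two new leaves $g$ and $f$, form

$$\big(\big((G\vee_2H)\vee_1\tilde H\big)\vee_3g\big)\vee_1f .$$

It has at most $3m+6k+38$ leaves. Let the rankings be

$$
\begin{aligned}
1:\quad& g\prec f\prec q\prec\{\tilde x,\tilde o\}\prec\text{ordinary, and all of }H\prec\text{middle}\prec\text{rest of }\tilde H\prec\text{high};\\
2:\quad& p\prec\{x,o\}\prec\text{ordinary}\prec\text{middle}\prec\text{rest of }H\prec\text{high};\\
3:\quad& h\prec g\prec\text{all other leaves}.
\end{aligned}
$$

Unspecified interleavings are immaterial. Player 3 turns to $g$ only at outcome $h$, and player 1 turns to $f$ only at outcome $g$.

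While $H$ and $\tilde H$ wait at $o$ and $\tilde o$, the game $G$ runs undisturbed up to a block (2). We follow the run through this block. At brackets not mentioned, $G$ simply advances.

(a) At $p$, player 2 switches to $H$. He returns at once, leaving $H$ at $h$. At $q$, player 1 likewise visits $\tilde H$ and leaves it at $\tilde h$.

(b) At the start of each of the $k$ pairs $[\dot1][3]$, player 2 switches to $H$, and $G$ advances to $[3]$. The outcome is now $h$. Here 2 returns to $G$ and 3 turns to $g$. Player 1 prefers $\tilde h$ to everything in $H$, so he switches to $\tilde H$ *instead of moving in $H$*.

At $g$, player 3 withdraws his deviation, aiming at $\tilde h$, while 1 turns to $f$. At $f$ only player 1 is active. He withdraws both his deviations and obtains $[3]$, where only 3 is active. We have produced a pulse $f^1[3]$, and *neither $H$ nor $\tilde H$ has changed*.

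(c) At $[\bar2]$, player 1 switches to $\tilde H$, and $G$ advances to $[\bar3]$, which is only middle for him. So he stays while $\tilde H$ runs to its next $\tilde x$. Then he returns, leaving $\tilde H$ at $\tilde o$.

(d) At the first $[\dot3]$, player 2 switches to $H$, and $G$ advances to $[1]$. At $h$, again 2 returns and 3 turns to $g$. This time 1 moves in $H$, which advances to $y$. At $g$, player 3 withdraws and 1 turns to $f$. At $f$, player 1 withdraws and also makes the move due from him at $[1]$. This gives one more pulse $f^1[3]$.

(e) At the last $[\dot1]$, player 2 switches to $H$ and makes his minimal reply at $y$. He is the only active player there, so this is a step of the run of $H$. Meanwhile $G$ advances to $[\dot3]$, which is only middle for him. So he stays until $H$ reaches its next $x$, and returns, leaving $H$ at $o$.

Both auxiliary games are now ready for the next block. The description is valid for the first $P-1$ blocks, and through (b) for the $P$-th. Hence there are at least $kP$ pulses of type $(1,3)$. ∎

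**Proof of the lower bound in Theorem 1(ii).** Apply Lemma 4 to $C_0$ a total of $j$ times, with the same $k$. The result has $k^j$ pulses and at most $3^j(3k+22)$ leaves. Taking $k=3^j$ gives $T_3(25\cdot9^j)\ge3^{j^2}$. Since $T_3$ is nondecreasing, $T_3(m)=m^{\Omega(\log m)}$. ∎

## 5 Predicting the Limit

**Theorem 2** *Given a four-player game as an explicit tree, together with an initial profile, it is PSPACE-complete to decide whether the run ends at the backward induction outcome. This holds even if every position has two moves and each player's payoffs are $1,\dots,m$.*

We reduce from the truth of a formula $\Phi=\mathsf Q_\nu\xi_\nu\cdots\mathsf Q_1\xi_1\,\varphi$, where the $\mathsf Q_k$ are quantifiers and $\varphi$ is in conjunctive normal form. This problem is PSPACE-complete (Stockmeyer and Meyer (1973)). We first evaluate $\Phi$ by a simple arithmetical device, and then build the device from games.

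A *counter* has integer parameters $M\ge1$ and $a,c\ge0$, and a set $Z\subseteq\mathbb Z_M$ containing $0$. It holds an integer $\eta$, initially $0$. In each *round* it receives an integer $d\ge0$ and replaces $\eta$ by the least $\eta'\ge\eta+d+c$ whose residue lies in $Z$. It then outputs

$$a\big(\lfloor\eta'/M\rfloor-\lfloor\eta/M\rfloor\big).$$

In a *chain* of counters, each receives the output of its predecessor in the same round.

**Lemma 5** *From $\Phi$ one can compute in polynomial time a chain of counters and a list of inputs, with all numbers written in unary, that have the following property. If the list is fed to the chain $2^\nu$ times in succession, then the last counter outputs an odd number in some round if and only if $\Phi$ is true.*

**Proof.** *Step 1: tables.* For any map $\tau:\mathbb Z_Q\to\mathbb Z_{Q'}$, we construct a chain of size polynomial in $Q,Q'$ which turns every input $d$ into an output congruent to $\tau(d\bmod Q)$ modulo $Q'$.

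A counter with $M=1$ computes $a(d+c)$. One with $Z=\{0\}$ and $a=1$ computes $\lceil(d+c)/M\rceil$. Two counters therefore compute

$$J(d)=\left\lceil\frac{(M+1)d+c}{M}\right\rceil=d+\left\lceil\frac{d+c}{M}\right\rceil .$$

The difference $J(d+1)-J(d)$ is $2$ if $M$ divides $d+c$, and $1$ otherwise.

Suppose a chain computes a strictly increasing function $E$ with $E(d+Q)=E(d)+M$. We start with the identity and $M=Q$. Choose $r\in\{0,\dots,Q-1\}$, and append $J$ with $0\le c<M$ and $c\equiv-E(r)\pmod M$. This adds one to the gap $E(d+1)-E(d)$ for $d\equiv r\pmod Q$, leaves the other gaps unchanged, and replaces $M$ by $M+1$.

Fewer than $Q'$ such operations for each $r$ make its gap congruent to $\tau(r+1)-\tau(r)$ modulo $Q'$. Throughout, $M\le QQ'$. Finally add a constant so that $E(0)\equiv\tau(0)\pmod{Q'}$.

*Step 2: cells.* A *cell* holds a bit, initially $0$, and receives one symbol $\sigma\in\mathbb Z_Q$ per round. According to $\sigma$, it keeps, flips or clears its bit. It passes on a symbol determined by $\sigma$ and, if it flips, by the old bit.

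Every cell is simulated, modulo $Q$, by a chain. A table first sends $\sigma$ to $6\sigma+\theta$ modulo $6Q$, where $\theta=0,1,2$ stands for keep, flip, clear. Next comes the counter with $M=3$, $Z=\{0,1\}$, $c=0$ and $a=1$. Its residue is the bit, and undergoes the desired operation. Its output is $2\sigma+\varepsilon$ modulo $2Q$, where $\varepsilon$ is $0$ for keep, the old bit for flip, and $1$ for clear. A second table gives the symbol to be passed on.

*Step 3: instructions.* Take a row of cells with bits $b_1,b_2,\dots$, the first $\nu$ being $\xi_1,\dots,\xi_\nu$. Besides *blank* and *alarm*, use the following polynomially many symbols.

- *Flip $j$* and *clear $j$*. Cell $j$ obeys and passes on blank.
- *Test $(i,\varepsilon,\sigma)$*, where $\sigma$ is alarm, or is flip $j$ or clear $j$ with $j>i$. Cell $i$ flips. It passes on $\sigma$ if its old bit was $\varepsilon$, and blank otherwise.
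- *Increment*. Each of the first $\nu$ cells flips on receiving it. The cell passes it on if its old bit was $1$, and passes on blank otherwise.

In all other cases a cell keeps its bit and passes on what it received.

Following a test by flip $i$ restores $b_i$. Clearing and then flipping a bit sets it to $1$. So in a bounded number of rounds we can assign a constant to $b_j$, either unconditionally or conditionally on an earlier bit. We can likewise send an alarm conditionally on any bit.

A conjunction of conditions on earlier bits needs only a scratch bit, placed just before $b_j$, or last in the case of an alarm. Set the scratch bit to $1$, clear it if any condition fails, and then test it.

*Step 4: the program.* Apart from scratch bits, let the bits be $\xi_1,\dots,\xi_\nu,w_0,r_1,w_1,\dots,r_\nu,w_\nu$, in this order. The list of inputs carries out the following pass.

1. Set $w_0=1$. For each clause of $\varphi$, if all its literals are false, set $w_0=0$.
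2. For $k=1,\dots,\nu$: if $\xi_k=0$, set $r_k=w_{k-1}$. Then, in either case, set $w_k$ to the disjunction of $r_k$ and $w_{k-1}$ if $\mathsf Q_k=\exists$, and to their conjunction otherwise.
3. If $\xi_1=\dots=\xi_\nu=w_\nu=1$, send an alarm.
4. Increment.

The $2^\nu$ passes visit all assignments in binary order. In any pass with $\xi_1=\dots=\xi_k=1$, the bit $w_k$ receives the value of $\mathsf Q_k\xi_k\cdots\mathsf Q_1\xi_1\varphi$ at the current $\xi_{k+1},\dots,\xi_\nu$. This follows by induction on $k$, since $r_k$ was last written in the pass that differs from the present one only in $\xi_k$.

So an alarm is sent if and only if $\Phi$ is true. A final table sends alarm to $1$ and every other symbol to $0$, modulo $2$. ∎

We turn to games. A *signal* is a leaf that is declared *strong* or *weak* and is addressed to one player for whom it is free. It is *isolated* if, at the two iterations after each occurrence, its addressee is inactive and no signal occurs. The *signal word* of a game is the sequence of signals in its run.

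A *wheel* is obtained from $C_K$ by inserting $e_1$ for 4 after $x$, then $e_2$ for 1 after $e_1$, and so on alternately up to $e_R$, with $R$ even. Its run contains $2^K$ blocks

$$e_1^{14}\,e_2^{14}\cdots e_{R-1}^{14}\,e_R^{1}\,y^2\,w ,$$

and the $e_r$ occur nowhere else. All the $e_r$ are free for players 2 and 3. The leaf $e_R$ is also free for 4, who is inactive at $y$ and $w$.

The run ends at $z$, which follows every position of the wheel. Since the limit is an NE, each player prefers $z$ to every other leaf attached to his positions. So $z$ is the backward induction outcome of the wheel.

Call player 2 the *driver*, player 3 the *first receiver* and player 4 the *second receiver*. These three roles may be permuted. We mark some of the $e_r$ as follows.

- There are $M$ pairs of consecutive leaves, each a *brake* followed by a *head*. The heads are numbered $0,\dots,M-1$ in order. Those in a set $Z$ are *resting*.
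- After any head we may place signals for the first receiver.
- We may make $e_R$ a strong signal for the second receiver.

Each pair, and each signal for the first receiver, is followed by at least two unmarked $e_r$. All these signals are then isolated. We start the marked wheel at the first occurrence of head $0$, which is reached within $2K+R$ iterations.

**Lemma 6** *Let all signals of $G$ be isolated, and let its signal word have length less than $2^K$. Let $H$ be a marked wheel with $2^K$ blocks and driver $i$. For suitable rankings, $G\vee_iH$ ends at the same outcome as $G$, and its signal word is obtained as follows. Read the word of $G$ from left to right, keeping an index $\eta\in\mathbb Z_M$, initially $0$.*

*(a) A signal not addressed to $i$ is kept.*

*(b) A weak signal for $i$ is deleted if $\eta\in Z$.*

*(c) Any other signal for $i$ is replaced by the signals of $H$ between head $\eta$ and the next brake, and $\eta$ increases by one.*

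*The signals of the join are those of $H$ and those of $G$ not addressed to $i$. Each remains isolated if it was so before.*

**Proof.** Signals for $i$ are free for him in $G$, and brakes and heads are free for him in $H$. So we may give him the ranking

$$
\begin{gathered}
\text{his strong signals}\prec\text{brakes and resting heads}\prec\text{his weak signals}\\
\prec\text{other heads}\prec\text{rest of }G\prec\text{rest of }H .
\end{gathered}\tag{3}
$$

The other players rank all of $G$ below all of $H$.

Suppose $H$ waits at head $\eta$, and write $G(l)$ for the profiles in the run of $G$. By (J1), $G$ advances undisturbed until some $G(l)$ shows a signal as in (c). Then $i$ switches to $H$. The head is worse for him than $G(l+1)$, so he switches back, while $H$ advances to an unmarked leaf. That leaf is better than all of $G$, so he switches to $H$ again, while $G$ advances to $G(l+2)$. He stays until the next brake and then returns, leaving $H$ at head $\eta+1$.

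All four switches obey (J2). Indeed $i$ is inactive at $G(l)$, $G(l+1)$, $G(l+2)$ and at every $e_r$. The run of the join thus shows

$$G(l),\quad\text{head }\eta,\quad G(l+1),\quad\text{the run of }H\text{ on to the next brake},\quad G(l+2).$$

The bound on the signal word ensures that a next brake always exists. This proves the description of the word and of the limit.

No signal of the join is separated from its two successors in its own part. Its addressee is not $i$, so the leaf remains free for him and his activity is unaffected by the join. Hence isolation is preserved. ∎

**Proof of Theorem 2.** The run can be followed in polynomial space, so the problem is in PSPACE. For hardness, take the chain and the list from Lemma 5.

We represent a round with value $d$ by $d$ strong signals for a *data player*, followed by one strong signal for a *clock player*. These are two of the players 2, 3, 4, and the third is *spare*.

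Begin with a wheel that has $K=\nu$, no brakes or heads, and its original initial profile. Mark its $e_r$ with signals for 2 and 3, each followed by two unmarked leaves, so that a block represents the list of inputs. Its signal word is then the whole input of the chain, and all signals are isolated. Let $z_0$ be its limit outcome.

For each counter $(M,Z,c,a)$ in turn, apply Lemma 6 twice.

First attach a wheel with one head, driven by the clock player. After the head come $c$ strong and then $M-1$ weak signals for the data player, and finally the signal $e_R$ for the spare player. A round now consists of $d+c$ strong and $M-1$ weak signals for the data player, followed by one signal for the spare player.

Next attach a wheel with $M$ heads and resting set $Z$, driven by the data player. Its only signals are $a$ strong ones for the former clock player, placed after head $M-1$. In each round its index advances $d+c$ times, and then until it lies in $Z$. It emits $a$ signals at every passage from $M-1$ to $0$.

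The new signal word therefore represents the outputs of the counter. The former clock player is the new data player, and the former spare player is the new clock player.

It remains to detect an odd output of the last counter. Attach one more wheel with one head, driven by the clock player. For each clock signal, let it send the data player a weak signal and then two strong ones. As the sole exception to our spacing, put the weak signal *immediately* before the first strong one. Call the resulting game $G$. Join to it a wheel $H$ driven by the data player, with $M=2$, $Z=\{0\}$, no signals, and rankings as in the proof of Lemma 6.

As long as the outputs are even, each weak signal finds $H$ at head $0$ and is ignored. Its lack of isolation is then harmless, and the two strong signals bring $H$ back to head $0$. So if $\Phi$ is false, the run ends at $z_0$.

At the first odd output, the weak signal finds $H$ at head $1$. The data player switches to $H$, and $G$ advances to the strong signal. By (3), he ranks that signal below every leaf of $H$, so he never returns. So if $\Phi$ is true, the run ends at the limit outcome $z_H$ of $H$.

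Now $z_H$ is the backward induction outcome of $H$, and by (3) the owner of the root prefers it to every leaf of $G$. It is therefore the backward induction outcome of the whole game.

Finally, there are polynomially many wheels, each with polynomial $R$. Attaching one multiplies the length of the signal word by at most $R$. A polynomial $K$ therefore suffices for every attached wheel. The tree, the rankings and the initial profile are all computable in polynomial time, and every position has two moves. Take the ranks as payoffs. ∎

**Remark 1 (The Number of Players)** By Theorem 1, following the run finds the limit in polynomial time for two players and in quasi-polynomial time for three. So "four" cannot be lowered in Theorem 2 unless every problem in PSPACE has a quasi-polynomial algorithm. ∎

**Remark 2 (Welfare)** In the games of Theorem 2, all four players strictly prefer $z_H$ to $z_0$. Prediction is thus hard even when the limit is known to be one of two given outcomes, one of which Pareto dominates the other. ∎

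**Remark 3 (Ties and Chance Moves)** Our constructions depend only on strict rankings, so each works on an open set of payoffs. The lower bounds carry over to the wider model of Dubey and Haimanko, which allows ties and chance moves. The upper bounds for two and three players, and Lemma 1, have been proved only without them. ∎
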